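\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Norms that admit quasi-optimal low-rank approximation\\ by column and row subset selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cross approximation reconstructs a matrix from $k$ of its columns and $k$ of its rows. In the Frobenius norm and in the maximum norm, the indices can be chosen such that the error exceeds the best rank-$k$ approximation error by at most a factor that depends only on $k$. In the spectral norm this is impossible. We characterize the norms that admit such a factor, among all norms on real matrices that are unchanged by appending zero rows and columns. If the factor is finite for a single $k$, then it is $O(k^2)$ for all $k$. The same holds for column subset selection, with $O(k)$. Among symmetric norms of the entries, only those equivalent to an $\ell_p$ norm qualify. For every norm that admits a finite factor for cross approximation, we give a deterministic algorithm that attains the factor $O(k^{7/2})$. It needs polynomially many exact arithmetic operations and evaluations of the norm, with a subgradient, on single columns and single rows. The implied constants depend only on the norm. An extension to third-order tensors in the entrywise $\ell_p$ norms is included.
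\end{abstract}

\section{Introduction}

Let $A\in\R^{m\times n}$ have rank at least $k\ge1$. In \emph{column subset selection} and \emph{cross approximation}, one looks for index sets $I,J$ of cardinality $k$ such that, respectively,
\begin{equation}\label{eq:formats}
 A\approx A(:,J)Z \qquad\text{and}\qquad A\approx A(:,J)A(I,J)^{-1}A(I,:),
\end{equation}
where $Z\in\R^{k\times n}$ is arbitrary. Once a norm has been fixed, the benchmark for both problems is
\[
 \delta_k(A):=\min\{\|A-F\| : F\in\R^{m\times n},\ \rank F\le k\}.
\]
We want to compare matrices of all sizes. Throughout, $\|\cdot\|$ is therefore a norm on the space of infinite real matrices with finitely many nonzero entries, and $\R^{m\times n}$ is identified with the leading $m\times n$ block. No invariance or monotonicity is assumed. We let $\gamma_c(k)$ and $\gamma_\times(k)$ denote the smallest factors $\gamma\le\infty$ such that every $A$ of rank at least $k$, of any size, has an approximation of the first and second type in~\eqref{eq:formats}, respectively, with error at most $\gamma\,\delta_k(A)$.

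For the Frobenius norm, volume sampling gives $\gamma_c(k)\le\sqrt{k+1}$ and $\gamma_\times(k)\le k+1$; see~\cite{DRVW} and~\cite{ZO}. Deshpande and Rademacher~\cite{DR} attained the first bound by a deterministic polynomial-time algorithm, and Cortinovis and Kressner~\cite{CK} did so for the second. Following~\cite{CK}, we speak of a \emph{polynomial bound} when the factor is independent of $m,n,A$ and grows polynomially with $k$. That work was motivated by the lack of an efficient deterministic cross approximation algorithm with a polynomial bound in any norm. This raises the question studied here: \emph{for which norms does a polynomial bound exist, and for which of them can it be attained efficiently?}

The answer is known for some individual norms. For the maximum norm, submatrices of maximum volume give $\gamma_\times(k)\le(k+1)^2$, see~\cite{GT,Schneider}. This order is sharp, and local maxima of the volume suffice; see~\cite{Ullrich}. For the entrywise $\ell_p$ norms one has $\gamma_c(k)\le k+1$ by~\cite{Chierichetti}, with improved exponents for $1<p<\infty$ in~\cite{Dan}. For the spectral norm, the factor necessarily grows with the size of the matrix~\cite{DR}. The closest general result that we know of is due to Song, Woodruff, and Zhong~\cite{SWZ}, who study which entrywise loss functions permit a good selection of $O(k\log n)$ columns. Their conditions hold for a large class of losses; see also~\cite{WY}. With exactly $k$ columns the situation turns out to be much more rigid.

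In Section~\ref{sec:col}, we show that column subset selection is governed, for all $k$ at once, by the number
\begin{equation}\label{eq:kappa}
 \kappa_c:=\sup_{E\ne0,\ v\ne0}\ \min_{j:\,v_j\ne0}\ \frac{\|E(:,j)\,v^T\|}{|v_j|\,\|E\|}.
\end{equation}
More precisely, $\kappa_c-1\le\gamma_c(k)\le1+k\kappa_c^2$. Hence $\gamma_c(k)$ is either infinite for all $k$ or grows at most linearly. We then prove that $\kappa_c<\infty$ forces $\|xy^T\|$ to factor, up to constants, into a norm of $x$ times a norm of $y$. This reduces the algorithmic problem to mixed norms, that is, to a norm of the vector of column norms. For mixed norms built from two absolute norms, we select $k$ columns within a factor $2(k+1)^{3/2}$, deterministically and in polynomial time. Here and below, time is counted in exact arithmetic operations and in evaluations of vector norms and their subgradients. This covers the entrywise $\ell_1$ norm. For that norm, the polynomial-time algorithms with a polynomial bound in~\cite{MW,SWZ,WY} are randomized, and they either select more than $k$ columns or do not return a column subset.

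Section~\ref{sec:matrix} treats cross approximation and contains our main result, Theorem~\ref{thm:main}. If $\gamma_\times(k)$ is finite for one value of $k$, then $\gamma_\times(k)=O(k^2)$, and a deterministic polynomial-time algorithm attains the factor $O(k^{7/2})$, with constants depending on the norm. Up to the degree of the polynomial, the result of~\cite{CK} thus extends to every norm for which it could possibly hold. We also describe these norms explicitly. Among symmetric norms of the entries, they are exactly the norms equivalent to an $\ell_p$ norm. Among unitarily invariant norms, they are those that dominate a multiple of the Frobenius norm. Among the $\ell_p\to\ell_q$ operator norms, only the maximum norm qualifies.

Section~\ref{sec:tensor} applies the algorithms to the approximation of third-order tensors by their fibers, in the entrywise $\ell_p$ norms.

\section{Column subset selection}\label{sec:col}

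We write $e_j$ for the $j$th unit vector and $a_j$ for the $j$th column of $A$, and we normalize $\|e_1e_1^T\|=1$. Absolute values of vectors and inequalities between vectors are understood entrywise. A vector norm is \emph{absolute} if $|z|\le|y|$ implies that the norm of $z$ is at most the norm of $y$.

\subsection{Reduction to rank one}

When $\kappa_c$ is finite, the definition~\eqref{eq:kappa} states that for every $E$ and every $v\neq 0$ there is an index $j$ with
\begin{equation}\label{eq:R1}
 v_j\ne0\qquad\text{and}\qquad\|E(:,j)\,v^T\|\le\kappa_c\,|v_j|\,\|E\|.
\end{equation}
Let $\omega_c\ge1$ denote the smallest constant such that
\begin{equation}\label{eq:omega}
 \|xz^T\|\le\omega_c\|xy^T\|\qquad\text{for all $x$ and all } |z|\le|y|.
\end{equation}
We have $\omega_c=1$ whenever the norm is invariant under sign changes of columns. In general,
\begin{equation}\label{eq:omegakappa}
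 \omega_c\le\kappa_c.
\end{equation}
Indeed, by convexity it suffices to check~\eqref{eq:omega} for $|z|=|y|\neq 0$, and then~\eqref{eq:R1} applies with $E=xy^T$ and $v=z$.

Columns of maximum volume do not give a polynomial bound, even in the Frobenius norm~\cite[Section 2]{CK}. For the $\ell_p$ norms, Chierichetti et al.~\cite{Chierichetti} avoid this by dividing each column of a best approximation by the norm of its error before maximizing the volume. A general norm does not split into contributions from the columns. The following lemma obtains suitable weights as a nonlinear Perron vector, for which the inequality in~\eqref{eq:R1} holds for \emph{all} $j$ simultaneously.

\begin{lemma}\label{lem:perron}
Let $\kappa_c<\infty$, $E\in\R^{m\times n}$, and $\rho>\kappa_c\|E\|$. Then there is a positive vector $w\in\R^n$ such that $\|E(:,j)\,w^T\|\le\rho\,w_j$ for $j=1,\dots,n$.
\end{lemma}
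\begin{proof}
We may assume that $E$ has no zero column: zero columns satisfy the claim for every $w$, and they can be replaced by nonzero columns so small that $\rho>\kappa_c\|E\|$ persists. The map $\Theta$ defined by $\Theta(w)_j=\|E(:,j)\,w^T\|$ is then continuous and entrywise positive on the simplex $\{w\ge0:\|w\|_1=1\}$. By Brouwer's theorem, $w\mapsto\Theta(w)/\|\Theta(w)\|_1$ has a fixed point. This gives $w>0$ and $\lambda>0$ with $\|E(:,j)\,w^T\|=\lambda w_j$ for all $j$. Applying~\eqref{eq:R1} with $v=w$ shows $\lambda\le\kappa_c\|E\|$.
\end{proof}

The next lemma is the standard property of maximum volume submatrices, stated with weights. Here and in Section~\ref{sec:exchange}, we use that the first $r$ pivots of the column pivoted QR decomposition attain at least $1/r!$ times the maximum volume of $r$ columns~\cite{CM}.

\begin{lemma}\label{lem:maxvol}
Let $V\in\R^{r\times n}$ have rank $r$, let $w\in\R^n$ be positive, and let $\theta\in\{1,2\}$. Then there is $J=\{j_1,\dots,j_r\}$ such that $V(:,J)$ is invertible and $Z=V(:,J)^{-1}V$ satisfies
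\[
 |Z(t,:)|\le\theta\,w^T/w_{j_t},\qquad t=1,\dots,r.
\]
For $\theta=2$, such a set can be computed in polynomial time.
\end{lemma}
\begin{proof}
Divide the $j$th column of $V$ by $w_j$. By Cramer's rule, exchanging $j_t$ for $j$ multiplies the volume of the selected scaled columns by $|Z(t,j)|\,w_{j_t}/w_j$. A set of maximum volume thus satisfies the claim with $\theta=1$. For $\theta=2$, start from pivoted QR and perform exchanges that more than double the volume. This ends after at most $\log_2 r!$ exchanges.
\end{proof}

\begin{theorem}\label{thm:col}
For every norm and every $k\ge1$,
\[
 \kappa_c-1\ \le\ \gamma_c(k)\ \le\ 1+k\,\omega_c\kappa_c\ \le\ 1+k\kappa_c^2 .
\]
\end{theorem}
\begin{proof}
For the upper bound, let $\kappa_c<\infty$ and write $A=FV+E$, where $\|E\|=\delta_k(A)$ and $V\in\R^{r\times n}$ has rank $r\le k$. If $r=0$, then $Z=0$ will do. Otherwise, take $\rho>\kappa_c\|E\|$, the weights $w$ from Lemma~\ref{lem:perron}, and $J,Z$ from Lemma~\ref{lem:maxvol} with $\theta=1$. Since $V(:,J)Z=V$,
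\[
 A-A(:,J)Z=E-\sum_{t=1}^rE(:,j_t)\,Z(t,:).
\]
By~\eqref{eq:omega}, each term of the sum has norm at most $\omega_c\|E(:,j_t)\,w^T\|/w_{j_t}\le\omega_c\rho$. There are only finitely many sets $J$, and $J$ determines $Z$, so we may let $\rho\to\kappa_c\|E\|$. Finally, the range of $A(:,J)$ is contained in the span of $k$ linearly independent columns of $A$, and these attain the same bound.

For the lower bound, suppose that $\gamma:=\gamma_c(k)$ is finite, and let $E\in\R^{m\times n}$ and $0\ne v\in\R^n$. Set $n'=n+k-1$ and $m'=m+nn'+k$, regard $E$ as an $m'\times n'$ matrix, and let
\[
 V=\begin{bmatrix}v^T&0\\0&I_{k-1}\end{bmatrix}\in\R^{k\times n'}.
\]
For every $j$ with $v_j\ne0$, set $G_j=E-E(:,j)\,v^T/v_j$ and choose a linear functional $\varphi_j$ on $\R^{m'\times n'}$ of norm at most one with $\varphi_j(G_j)=\|G_j\|$. The equations $\varphi_j(ue_\ell^T)=0$, for all such $j$ and all $\ell\le n'$, impose at most $nn'$ linear conditions on $u$. They therefore have $k$ linearly independent solutions supported in the rows $m+1,\dots,m'$. We collect these in $U\in\R^{m'\times k}$, so that $\varphi_j(UW)=0$ for every $W\in\R^{k\times n'}$.

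For $s>0$, the matrix $A_s=sUV+E$ has rank at least $k$ and satisfies $\delta_k(A_s)\le\|E\|$. Hence there are $J$ and $Z_s$ such that
\begin{equation}\label{eq:lowerres}
 A_s-A_s(:,J)Z_s=sU\big(V-V(:,J)Z_s\big)+\big(E-E(:,J)Z_s\big)
\end{equation}
has norm at most $\gamma\|E\|$. Let $s\to\infty$ along a sequence on which $J$ is constant. The two terms in~\eqref{eq:lowerres} occupy disjoint rows, so their entries remain bounded and $V(:,J)Z_s\to V$. Because $V$ has rank $k$, the matrix $V(:,J)$ is invertible. This means that $J=\{j,n+1,\dots,n'\}$ for some $j$ with $v_j\ne0$. Moreover, $Z_s\to V(:,J)^{-1}V$, and the second term in~\eqref{eq:lowerres} converges to $G_j$. Applying $\varphi_j$, which annihilates the first term, gives $\|G_j\|\le\gamma\|E\|$. Thus $\|E(:,j)\,v^T\|\le(\gamma+1)|v_j|\,\|E\|$, which proves $\kappa_c\le\gamma+1$.
\end{proof}

\subsection{Structure of the norm}

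The condition $\kappa_c<\infty$ severely restricts the norm on rank-one matrices.

\begin{lemma}\label{lem:swap}
Let $\kappa_c<\infty$. If $y$ and $y'$ have disjoint supports then, for all $x,x'$,
\[
 \|xy'^T\|\,\|x'y^T\|\le9\kappa_c^2\,\|xy^T\|\,\|x'y'^T\|.
\]
\end{lemma}
\begin{proof}
We may assume that all four vectors are nonzero and, by homogeneity, that $\|xy^T\|=\|x'y'^T\|=1$. Set $\alpha=\|xy'^T\|$, $\beta=\|x'y^T\|$, and $t=\sqrt{\beta/\alpha}$. We apply~\eqref{eq:R1} to $E=xy^T+x'y'^T$ and $v=y+ty'$, noting that $\|E\|\le2$. If $j$ is in the support of $y$, then $\|xv^T\|\le2\kappa_c$, and hence $t\alpha\le2\kappa_c+1$. If $j$ is in the support of $y'$, then $\|x'v^T\|\le2\kappa_ct$, and hence $\beta\le(2\kappa_c+1)t$. In both cases, $\sqrt{\alpha\beta}\le2\kappa_c+1\le3\kappa_c$.
\end{proof}

\begin{example}
Let $\|A\|$ be the sum of the $N$ largest absolute values of the entries of $A$. Take $x=y=e_1$ and $x'=y'=e_2+\dots+e_{N+1}$. Lemma~\ref{lem:swap} gives $N^2\le9\kappa_c^2N$, and so $\gamma_c(k)\ge\sqrt N/3-1$ for all $k$. In contrast, both endpoints of this family, the maximum norm and the entrywise $\ell_1$ norm, satisfy $\gamma_c(k)\le k+1$.
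\end{example}

Every matrix norm induces the two vector norms
\begin{equation}\label{eq:XY}
 \|x\|_X:=\|xe_1^T\|,\qquad\|y\|_Y:=\|e_1y^T\|.
\end{equation}

\begin{lemma}\label{lem:product}
Let $\kappa_c<\infty$ and $L=10\kappa_c^3$. The norms~\eqref{eq:XY} satisfy
\begin{equation}\label{eq:product}
 L^{-1}\|x\|_X\|y\|_Y\le\|xy^T\|\le L\,\|x\|_X\|y\|_Y\qquad\text{for all }x,y.
\end{equation}
Moreover, for every $E$ the vector $d$ with entries $d_j=\|E(:,j)\|_X$ satisfies
\begin{equation}\label{eq:mixed}
 \|d\|_Y\le L\kappa_c\|E\|.
\end{equation}
\end{lemma}
\begin{proof}
Write $y=y_1e_1+\hat y$. Lemma~\ref{lem:swap} with $x'=e_1$, applied to the pair $e_1,\hat y$ in both orders, gives
\[
 \|x\hat y^T\|\le9\kappa_c^2\|x\|_X\|\hat y\|_Y,\qquad \|x\|_X\|\hat y\|_Y\le9\kappa_c^2\|x\hat y^T\|.
\]
We also have $\|x(y_1e_1)^T\|=\|x\|_X\|y_1e_1\|_Y$. By~\eqref{eq:omega} and~\eqref{eq:omegakappa}, replacing $y$ by $y_1e_1$ or by $\hat y$ increases $\|xy^T\|$ and $\|y\|_Y$ by at most a factor $\kappa_c$. The triangle inequality now yields both inequalities in~\eqref{eq:product}, with the constant $(1+9\kappa_c^2)\kappa_c\le L$. For $E\ne0$, applying~\eqref{eq:R1} with $v=d$ gives an index with $d_j>0$ and
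\[
 d_j\|d\|_Y\le L\,\|E(:,j)\,d^T\|\le L\kappa_c\,d_j\|E\|.\qedhere
\]
\end{proof}

There is a converse. Given any two absolute vector norms $\|\cdot\|_X$ and $\|\cdot\|_Y$, we define the \emph{mixed norms}
\[
 \|E\|_{\col}:=\Big\|\big(\|E(:,j)\|_X\big)_j\Big\|_Y,\qquad
 \|E\|_{\row}:=\Big\|\big(\|E(i,:)\|_Y\big)_i\Big\|_X .
\]
Both take the value $\|x\|_X\|y\|_Y$ at $E=xy^T$.

\begin{lemma}\label{lem:converse}
Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be absolute norms.
\begin{enumerate}
\item[(i)] If $\|xy^T\|\le c_1\|x\|_X\|y\|_Y$ and $\|E\|_{\col}\le c_2\|E\|$ for all $x,y,E$, then $\kappa_c\le c_1c_2$.
\item[(ii)] If $\|xy^T\|=\|x\|_X\|y\|_Y$ for all $x,y$, then $\omega_c=1$ and $\kappa_c=\sup_{E\ne0}\|E\|_{\col}/\|E\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $E$ and $v\ne0$, set $d_j=\|E(:,j)\|_X$ and let $j$ minimize $t=d_j/|v_j|$ over the support of $v$. Then $t|v|\le d$, and
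\[
 \|E(:,j)\,v^T\|/|v_j|\le c_1t\|v\|_Y\le c_1\|E\|_{\col}.
\]
This proves (i). In (ii), $\omega_c=1$ is immediate, and the choice $v=d$ makes all ratios in~\eqref{eq:kappa} equal to $\|E\|_{\col}/\|E\|$.
\end{proof}

\subsection{Column exchange for fixed weights}\label{sec:exchange}

The proof of Theorem~\ref{thm:col} starts from a best rank-$k$ approximation, which is not available in practice. We now develop an algorithm that does without it. For the rest of this section, $\|\cdot\|_X$ and $\|\cdot\|_Y$ are arbitrary norms on $\R^m$ and $\R^n$ for which we know a constant $\omega\ge1$ such that
\begin{equation}\label{eq:coord}
 |x_i|\,\|e_i\|_X\le\omega\|x\|_X,\qquad|y_j|\,\|e_j\|_Y\le\omega\|y\|_Y\qquad\text{for all }x,y,i,j.
\end{equation}
For absolute norms, $\omega=1$. An \emph{evaluation} of $\|\cdot\|_X$ at $x\ne0$ returns $\|x\|_X$ and a subgradient, that is, a vector $f$ with $f^Tx=\|x\|_X$ and $|f^Tz|\le\|z\|_X$ for all $z$. The same applies to $\|\cdot\|_Y$.

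We assume $\rank A>k$, since otherwise a basis of columns gives zero error. By scaling the rows and columns of $A$ and absorbing the scaling into the norms, we may also assume $\|e_i\|_X=\|e_j\|_Y=1$ for all $i,j$. Then
\begin{equation}\label{eq:sandwich}
 \omega^{-1}\|x\|_\infty\le\|x\|_X\le\|x\|_1,\qquad\omega^{-1}\|y\|_\infty\le\|y\|_Y\le\|y\|_1.
\end{equation}

Let $w>0$ be a guess for the column norms of the unknown error, and set $b_j=a_j/w_j$. We measure volumes in an inner product that is adapted along the way. A symmetric positive definite matrix $H$ is called \emph{admissible} if $x^THx\le\|x\|_X^2$ for all $x$, and we write
\[
 D_H(J):=\det\big[b_i^THb_j\big]_{i,j\in J}.
\]
Algorithm~\ref{alg:exchange} increases $D_H(J)$ with respect to both arguments. It combines the column exchanges of strong rank-revealing QR~\cite{GE} with the rank-one update used for constructing D-optimal designs~\cite{Wynn}.

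\begin{algorithm}\small
\caption{Column exchange for fixed weights}\label{alg:exchange}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$ with $\rank A>k$, positive weights $w\in\R^n$
\ENSURE Sets $J\subset S$ of cardinalities $k$ and $k+1$, number $\rho$, remainder $B$
\STATE Set $b_j=a_j/w_j$ for all $j$ and $H=I_m/(m\omega^2)$
\STATE Let $J$ contain the first $k$ pivots of the column pivoted QR decomposition of $[b_1,\dots,b_n]$
\LOOP
\STATE Let $P$ be the $H$-orthogonal projector onto the range of $A(:,J)$
\STATE Choose $j$ that maximizes $\rho=\|b_j-Pb_j\|_X$, and a subgradient $f$ at $b_j-Pb_j$
\STATE Set $S=J\cup\{j\}$ and $H'=(kH+ff^T)/(k+1)$
\IF{$D_{H'}(S\setminus\{i\})>1.1\,D_H(J)$ for some $i\in S$}
\STATE $J\gets S\setminus\{i\}$, $H\gets H'$
\ELSE
\STATE Return $J$, $S$, $\rho$, and $B=A-PA$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The next lemma shows that the algorithm either produces a small remainder or identifies $k+1$ columns on which the guess $w$ is too small.

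\begin{lemma}\label{lem:exchange}
Algorithm~\ref{alg:exchange} stops after $O(k\log(m\omega))$ passes. The columns of $A(:,J)$ are linearly independent, and $\|B(:,j)\|_X\le\rho\,w_j$ for all $j$. Every $E\in\R^{m\times n}$ with $\rank(A-E)\le k$ satisfies
\begin{equation}\label{eq:cut}
 \sum_{i\in S}\frac{\|E(:,i)\|_X}{w_i}\ \ge\ \frac{\rho}{\sqrt{3(k+1)}}.
\end{equation}
\end{lemma}
\begin{proof}
The initial $H$ is admissible by~\eqref{eq:sandwich}, and the update preserves admissibility because $|f^Tx|\le\|x\|_X$. Again by~\eqref{eq:sandwich}, every admissible matrix satisfies $H\preceq mI_m$. Let $\Delta$ be the largest squared Euclidean volume of $k$ of the vectors $b_j$. Then $D_H(J)$ is initially at least $(m\omega^2)^{-k}(k!)^{-2}\Delta>0$ and never exceeds $m^k\Delta$. Each pass but the last multiplies it by more than $1.1$. As $k<m$, this bounds the number of passes. It also shows that the selected columns remain linearly independent. The bound on $B$ follows from $B(:,j)=w_j(b_j-Pb_j)$.

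Consider the last pass and set $r=b_j-Pb_j$. Since $\rank A>k$, we have $\rho>0$ and $j\notin J$. Replacing $b_j$ by $r$ does not change the Gram determinant $D_{H'}(S)$. Let $G=[b_i^THb_\ell]_{i,\ell\in J}$ and $g=(f^Tb_i)_{i\in J}$. Because $r$ is $H$-orthogonal to $b_i$ for $i\in J$, and $f^Tr=\rho$, the $H'$-Gram matrix of these vectors and $r$ is bounded from below, in the Loewner order, by
\[
 \frac k{k+1}\begin{bmatrix}G&0\\0&0\end{bmatrix}+\frac1{k+1}\begin{bmatrix}g\\\rho\end{bmatrix}\begin{bmatrix}g\\\rho\end{bmatrix}^T .
\]
The Schur complement of the last diagonal entry of this matrix is $\frac k{k+1}G$. Therefore,
\[
 D_{H'}(S)\ge\frac{\rho^2}{k+1}\Big(\frac k{k+1}\Big)^kD_H(J)\ge\frac{\rho^2}{\mathrm e\,(k+1)}D_H(J).
\]
For $i\in S$, let $h_i$ be the $H'$-distance from $b_i$ to the span of the other vectors indexed by $S$. The stopping criterion and $1.1\,\mathrm e<3$ imply
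\begin{equation}\label{eq:heights}
 h_i^2=\frac{D_{H'}(S)}{D_{H'}(S\setminus\{i\})}\ge\frac{\rho^2}{3(k+1)},\qquad i\in S.
\end{equation}
The $k+1$ vectors $b_i-E(:,i)/w_i$, $i\in S$, are linearly dependent. Choose a vanishing linear combination with coefficients $c_i$ such that $|c_i|\le1$ for all $i$ and $c_\ell=1$ for some $\ell$. Since $H'$ is admissible,
\[
 h_\ell\le\Big\|\sum_{i\in S}c_ib_i\Big\|_X=\Big\|\sum_{i\in S}c_i\frac{E(:,i)}{w_i}\Big\|_X\le\sum_{i\in S}\frac{\|E(:,i)\|_X}{w_i}.
\]
Together with~\eqref{eq:heights}, this proves~\eqref{eq:cut}.
\end{proof}

\subsection{Overall algorithm}

Inequality~\eqref{eq:cut} is \emph{linear} in the unknown column norms of $E$. When Algorithm~\ref{alg:exchange} returns a large remainder, we thus obtain a hyperplane that separates $w$ from good weights. Algorithm~\ref{alg:CS} feeds these hyperplanes into the relaxation method for linear inequalities~\cite{Agmon,MS}, with a fixed step size. We write $\mathbf 1\in\R^n$ for the vector of all ones.

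\begin{algorithm}\small
\caption{Column subset selection}\label{alg:CS}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$ with $\rank A>k$, norms scaled as in~\eqref{eq:sandwich}
\ENSURE Set $J$ of cardinality $k$, remainder $B=A-A(:,J)Z$, vector $\hat w$
\STATE Set $\eta=1/(14n)$ and $w=\eta\mathbf 1$
\FOR{$t=1,\dots,\lfloor196\,\omega^2n^3\rfloor+1$}
\IF{$w_j\le0$ for some $j$}
\STATE $g=e_j$
\ELSIF{$\|w\|_Y>8/7$}
\STATE $g=-f$, where $f$ is a subgradient of $\|\cdot\|_Y$ at $w$
\ELSE
\STATE Compute $J,S,\rho,B$ by Algorithm~\ref{alg:exchange} and record the candidate $(J,B,\hat w)$ with $\hat w=\rho w$
\STATE $g=\sum_{i\in S}e_i/w_i$
\ENDIF
\STATE $w\gets w+\eta\,g/\|g\|_2$
\ENDFOR
\STATE Return a recorded candidate for which $\|\hat w\|_Y$ is minimal
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:CS}
Let the norms satisfy~\eqref{eq:coord}, let $\rank A>k$, and set $K=2(k+1)^{3/2}$. For $E\in\R^{m\times n}$ with $\rank(A-E)\le k$, let $d_j=\|E(:,j)\|_X$. Then the output of Algorithm~\ref{alg:CS} satisfies
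\[
 \|B(:,j)\|_X\le\hat w_j\quad\text{for all }j,\qquad\|\hat w\|_Y\le K\|d\|_Y.
\]
In particular, if both norms are absolute, then $\|B\|_{\col}\le K\min_{\rank F\le k}\|A-F\|_{\col}$. The number of arithmetic operations and norm evaluations is bounded by a polynomial in $m,n,\omega$.
\end{theorem}
\begin{proof}
The claims are not affected by the scaling that leads to~\eqref{eq:sandwich}. The first inequality and the bound on the cost follow from Lemma~\ref{lem:exchange}.

Set $\tau=\|d\|_Y>0$. We call an iteration \emph{successful} if it invokes Algorithm~\ref{alg:exchange} and obtains $\rho\le\sqrt3\,(k+1)^{3/2}\tau$. Its candidate then satisfies $\|\hat w\|_Y\le\frac87\rho\le K\tau$, so it suffices to show that some iteration is successful.

Let $w^*=d/\tau+\eta\mathbf 1$ and note that $\|w^*\|_Y\le1+n\eta=15/14$. We claim that every unsuccessful iteration satisfies
\begin{equation}\label{eq:margin}
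 g^T(w^*-w)\ge\eta\|g\|_2 .
\end{equation}
In the first branch, this follows from $w_j^*\ge\eta$ and $w_j\le0$. In the second branch, $\|f\|_\infty\le1$, and
\[
 g^T(w^*-w)\ge\|w\|_Y-\|w^*\|_Y\ge\tfrac1{14}=n\eta\ge\eta\|g\|_2.
\]
In the third branch, \eqref{eq:cut} gives $g^Td/\tau>k+1=g^Tw$, and hence $g^T(w^*-w)>\eta\|g\|_1\ge\eta\|g\|_2$.

By~\eqref{eq:margin}, an unsuccessful iteration decreases $\|w^*-w\|_2^2$ by at least $2\eta^2-\eta^2=\eta^2$. Initially, this quantity equals $\|d/\tau\|_2^2\le n\omega^2$. The algorithm can therefore begin with at most $n\omega^2/\eta^2=196\,\omega^2n^3$ consecutive unsuccessful iterations.
\end{proof}

\section{Matrix approximation}\label{sec:matrix}

We now turn to the second format in~\eqref{eq:formats}. Let $\kappa_r$ and $\omega_r$ denote the constants~\eqref{eq:kappa} and~\eqref{eq:omega} of the transposed norm $E\mapsto\|E^T\|$, and set
\[
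 \kappa:=\max\{\kappa_c,\kappa_r\}.
\]

\subsection{Cross approximation}

As in Osinsky's approach for the Frobenius norm~\cite{Osinsky}, we first select the columns and then adapt the rows to them. Suppose that $C=A(:,J)$ has rank $k$ and $B=A-CZ$. If $C(I,:)$ is invertible for $I=\{i_1,\dots,i_k\}$, then $T=C\,C(I,:)^{-1}$ satisfies $T\,C(I,:)=C$, and therefore
\begin{equation}\label{eq:twostage}
 A-A(:,J)A(I,J)^{-1}A(I,:)=B-\sum_{t=1}^kT(:,t)\,B(i_t,:).
\end{equation}

\begin{theorem}\label{thm:cross}
For every norm and every $k\ge1$,
\[
 \kappa-1\ \le\ \gamma_\times(k)\ \le\ (1+k\,\omega_c\kappa_c)(1+k\,\omega_r\kappa_r)\ \le\ (1+k\kappa^2)^2.
\]
\end{theorem}
\begin{proof}
A cross approximation is an approximation by $k$ columns and also one by $k$ rows. The lower bound thus follows from Theorem~\ref{thm:col}, applied to the norm and to its transpose.

Let $\kappa<\infty$. The proof of Theorem~\ref{thm:col} provides $C$ of rank $k$ with $\|B\|\le(1+k\omega_c\kappa_c)\delta_k(A)$. For $\rho>\kappa_r\|B\|$, Lemma~\ref{lem:perron} for the transposed norm gives $u>0$ with $\|u\,B(i,:)\|\le\rho\,u_i$ for all $i$. Lemma~\ref{lem:maxvol}, applied to $C^T$ and $u$, gives $I$ with $|T(:,t)|\le u/u_{i_t}$. Each term of the sum in~\eqref{eq:twostage} then has norm at most $\omega_r\rho$. It remains to let $\rho\to\kappa_r\|B\|$.
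\end{proof}

For the maximum norm, all four constants equal one, and we recover the factor $(k+1)^2$ from~\cite{GT,Schneider}. This norm has $\gamma_\times(k)\ge k^2-1$ for $k\ge3$ by~\cite[Theorem 3]{Ullrich}, so the quadratic growth cannot be improved in general.

\subsection{Deterministic cross approximation algorithm}

Suppose that $\kappa<\infty$ and let $\|\cdot\|_X$, $\|\cdot\|_Y$ be the norms~\eqref{eq:XY}. By~\eqref{eq:omegakappa} and its transposed version, they satisfy~\eqref{eq:coord} for every $\omega\ge\kappa$, so Algorithm~\ref{alg:CS} is applicable. For the analysis only, we also need the absolute norms
\[
 \|x\|_{\bar X}:=\max_{|z|\le|x|}\|z\|_X,\qquad\|y\|_{\bar Y}:=\max_{|z|\le|y|}\|z\|_Y .
\]
They satisfy $\|x\|_X\le\|x\|_{\bar X}\le\kappa\|x\|_X$ and $\|y\|_Y\le\|y\|_{\bar Y}\le\kappa\|y\|_Y$. In this subsection, the mixed norms are formed with $\bar X$ and $\bar Y$. Setting $c=10\kappa^6$, Lemma~\ref{lem:product} and its transposed version give
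\begin{equation}\label{eq:regular}
 \|xy^T\|\le c\,\|x\|_{\bar X}\|y\|_{\bar Y},\qquad\max\{\|E\|_{\col},\|E\|_{\row}\}\le c\,\|E\|\qquad\text{for all }x,y,E.
\end{equation}

Algorithm~\ref{alg:cross} accesses the matrix norm only through~\eqref{eq:XY}, that is, on matrices with a single nonzero column or row. The remainder $B$ is known when the rows are selected, so the row weights require no search.

\begin{algorithm}\small
\caption{Cross approximation}\label{alg:cross}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$ with $\rank A>k$, the norms~\eqref{eq:XY}, a constant $\omega\ge\kappa$
\ENSURE Index sets $I,J$ of cardinality $k$ such that $A(I,J)$ is invertible
\STATE Compute $J$ and $B$ by Algorithm~\ref{alg:CS}, undoing its scaling, and set $C=A(:,J)$
\STATE\label{line:u} Set $\beta_i=\|B(i,:)\|_Y$ and $u_i=\beta_i+\|\beta\|_X/(2m\|e_i\|_X)$ for $i=1,\dots,m$
\STATE\label{line:rows} Compute $I$ by applying Lemma~\ref{lem:maxvol} with $\theta=2$ to $C^T$ and the weights $u$
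\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\kappa<\infty$, $c=10\kappa^6$, and $\rank A>k$. Algorithm~\ref{alg:cross} needs a number of arithmetic operations and norm evaluations that is polynomial in $m,n,\omega$, and its output satisfies
\[
 \|A-A(:,J)A(I,J)^{-1}A(I,:)\|\le12c^2(k+1)^{7/2}\,\delta_k(A).
\]
For the entrywise $\ell_p$ norms, $1\le p\le\infty$, the factor can be replaced by $6(k+1)^{5/2}$.
\end{theorem}
\begin{proof}
The cost follows from Theorem~\ref{thm:CS} and Lemma~\ref{lem:maxvol}. Let $E$ be the error of a best rank-$k$ approximation, and let $d$ and $K$ be as in Theorem~\ref{thm:CS}. That theorem and~\eqref{eq:mixed} give
\[
 \|B\|_{\col}\le\kappa^2\|\hat w\|_Y\le\kappa^2K\|d\|_Y\le cK\|E\|.
\]
To pass from this mixed norm to the other two norms, we use that $N=B-E=(A-E)-CZ$ has rank $r\le2k$, and that $\|N\|_{\col}\le c(K+1)\|E\|$ by~\eqref{eq:regular}. By Auerbach's lemma~\cite[Proposition 1.c.3]{LT}, the range of $N$ has a basis $x_1,\dots,x_r$ with $\|x_t\|_{\bar X}=1$ such that all coordinates of any $x$ in this range are at most $\|x\|_{\bar X}$ in absolute value. Expanding the columns of $N$ in this basis gives $N=\sum_{t=1}^rx_ty_t^T$ with $\|y_t\|_{\bar Y}\le\|N\|_{\col}$. Hence
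\[
 \|N\|\le2kc\,\|N\|_{\col},\qquad\|N\|_{\row}\le2k\,\|N\|_{\col}.
\]
Using $B=E+N$, \eqref{eq:regular}, and $1+2k(K+1)\le2(k+1)K=4(k+1)^{5/2}$, we arrive at
\begin{equation}\label{eq:Bbounds}
 \|B\|\le4c^2(k+1)^{5/2}\|E\|,\qquad\|B\|_{\row}\le4c\,(k+1)^{5/2}\|E\|.
\end{equation}

Since $B\ne0$, the weights in line~\ref{line:u} are positive. They satisfy $u\ge\beta$ and $\|u\|_X\le\frac32\|\beta\|_X\le\frac32\|B\|_{\row}$. Line~\ref{line:rows} ensures $|T(:,t)|\le2u/u_{i_t}$, and therefore
\begin{equation}\label{eq:rowstep}
 \|T(:,t)\|_X\,\|B(i_t,:)\|_Y\le2\kappa\|u\|_X\le3\kappa\|B\|_{\row}.
\end{equation}
By~\eqref{eq:product}, each term of the sum in~\eqref{eq:twostage} has norm at most $3c\|B\|_{\row}$. Combined with~\eqref{eq:Bbounds}, the error is at most $(1+3k)\cdot4c^2(k+1)^{5/2}\|E\|$, as claimed.

An entrywise $\ell_p$ norm coincides with both of its mixed norms, and $\kappa=1$ by Lemma~\ref{lem:converse}. Theorem~\ref{thm:CS} then gives $\|B\|\le K\|E\|$ directly, and~\eqref{eq:twostage} and~\eqref{eq:rowstep} bound the error by $(1+3k)K\|E\|$.
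\end{proof}

\subsection{Characterization of the norms}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:main}
For a norm on the infinite real matrices with finitely many nonzero entries, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\gamma_\times(k)$ is finite for some $k\ge1$.
\item[(b)] $\kappa_c$ and $\kappa_r$ are finite.
\item[(c)] There are absolute vector norms $\|\cdot\|_{\bar X}$, $\|\cdot\|_{\bar Y}$ and a constant $c$ such that~\eqref{eq:regular} holds.
\item[(d)] There is a constant $c'$ such that $\gamma_\times(k)\le c'k^2$ for all $k\ge1$.
\item[(e)] There are a constant $c''$ and a deterministic algorithm that, given $k\ge1$ and $A\in\R^{m\times n}$ of rank at least $k$, returns a cross approximation with error at most $c''k^{7/2}\delta_k(A)$. It uses a number of exact arithmetic operations and evaluations of the norms~\eqref{eq:XY}, with subgradients, that is polynomial in $m$ and $n$.
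\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:cross} shows (a)$\Rightarrow$(b)$\Rightarrow$(d). Theorem~\ref{thm:alg} shows (b)$\Rightarrow$(e), where $\omega$ is a constant of the norm; if $\rank A=k$, any invertible $k\times k$ submatrix gives zero error. Both (d) and (e) imply (a). We derived~\eqref{eq:regular} from (b) above. Conversely, (c) implies (b) by Lemma~\ref{lem:converse}(i) and its transposed version.
\end{proof}

For norms that factor exactly on rank-one matrices, Lemma~\ref{lem:converse}(ii) gives the constants in closed form.

\begin{example}
\begin{enumerate}
\item For a unitarily invariant norm, both norms in~\eqref{eq:XY} are Euclidean, and $\kappa_c=\kappa_r=\sup_{E\ne0}\|E\|_F/\|E\|$. In particular, the Schatten $p$-norm admits a polynomial bound if and only if $p\le2$.
\item Let $\|E\|$ be the $\ell_p$ norm of the vector of the $\ell_q$ norms of the columns. Then $\kappa_c=1$. If $p\le q$, Minkowski's inequality gives $\kappa_r=1$. If $p>q$, identity matrices show $\kappa_r=\infty$. In the latter case, column subset selection admits a polynomial bound and cross approximation does not.
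\item For the $\ell_p\to\ell_q$ operator norm, the norms~\eqref{eq:XY} are $\ell_q$ and $\ell_{p'}$, with $1/p+1/p'=1$. Let $p>1$. If $q>1$, then $\|I_n\|_{\col}=n^{1/p'}$ grows faster than $\|I_n\|=n^{\max\{0,1/q-1/p\}}$. If $q=1$, an $n\times n$ Hadamard matrix $W$ has $\|W\|_{\col}=n^{1+1/p'}$ and $\|W\|\le n^{1+\max\{0,1/2-1/p\}}$. In both cases $\kappa_c=\infty$. For $p=1$, the norm is the largest $\ell_q$ norm of a column, and the previous item applies. Thus $\gamma_\times(k)$ is finite only for $p=1$, $q=\infty$, which is the maximum norm.
\end{enumerate}
\end{example}

Finally, consider $\|A\|=\Phi(\operatorname{vec}A)$, where $\Phi$ is a \emph{symmetric} norm on finitely supported sequences, that is, an absolute norm invariant under permutations. This includes the entrywise Orlicz and Lorentz norms. We use the following result of Aubrun and Nechita~\cite{AN}: a permutation invariant norm $\Psi$ on finitely supported real sequences that satisfies $\Psi(x\otimes y)=\Psi(x)\Psi(y)$ for all $x,y$ is the $\ell_p$ norm for some $1\le p\le\infty$.

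\begin{corollary}\label{cor:lp}
Let $\|A\|=\Phi(\operatorname{vec}A)$ for a symmetric norm $\Phi$ with $\Phi(e_1)=1$. If $\gamma=\gamma_c(k)$ or $\gamma=\gamma_\times(k)$ is finite for some $k\geq 1$, then there is $1\le p\le\infty$ such that
\[
 L^{-1}\|x\|_p\le\Phi(x)\le L\,\|x\|_p\quad\text{for all }x,\qquad L=10(\gamma+1)^3.
\]
Conversely, if $\Phi$ is equivalent to an $\ell_p$ norm, then all statements of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
Since $\gamma_c(k)\le\gamma_\times(k)$, Theorem~\ref{thm:col} gives $\kappa_c\le\gamma+1$. Both norms in~\eqref{eq:XY} equal $\Phi$, so~\eqref{eq:product} implies
\begin{equation}\label{eq:almost}
 L^{-1}\Phi(x)\Phi(y)\le\Phi(x\otimes y)\le L\,\Phi(x)\Phi(y).
\end{equation}
For $x\neq 0$, the sequence $\log(L\,\Phi(x^{\otimes r}))$ is subadditive in $r$. Hence $\Psi(x):=\lim_{r\to\infty}\Phi(x^{\otimes r})^{1/r}$ exists. The function $\Psi$ is absolutely homogeneous and permutation invariant, and~\eqref{eq:almost} gives $L^{-1}\Phi\le\Psi\le L\Phi$. Applying~\eqref{eq:almost} to $x^{\otimes r}$ and $y^{\otimes r}$ shows $\Psi(x\otimes y)=\Psi(x)\Psi(y)$. Expanding $(x+y)^{\otimes r}$ into $2^r$ tensor products and using $\Phi\le L\Psi$ on each of them yields
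\[
 \Phi\big((x+y)^{\otimes r}\big)\le L\,\big(\Psi(x)+\Psi(y)\big)^r,
\]
so $\Psi$ satisfies the triangle inequality. By~\cite{AN}, it is an $\ell_p$ norm. For the converse, statement (c) of Theorem~\ref{thm:main} holds with $\bar X=\bar Y=\ell_p$.
\end{proof}

\section{Tensor approximation}\label{sec:tensor}

In~\cite[Section 4]{CK}, column subset selection is used to construct a quasi-optimal Tucker approximation from the fibers of a tensor. That construction relies on orthogonal projections. In the entrywise $\ell_p$ norms, the row selection step of Algorithm~\ref{alg:cross} can take their place.

We write $A^{(\mu)}$ for the $\mu$-mode matricization of $\mathcal A\in\R^{n_1\times n_2\times n_3}$, whose columns are the $\mu$-mode fibers. The tensor with $\mu$-mode matricization $QA^{(\mu)}$ is denoted by $Q\times_\mu\mathcal A$.

\begin{corollary}
Let $1\le p\le\infty$, and let $\tau$ be the best approximation error of $\mathcal A\neq 0$ by tensors of multilinear rank at most $(k,k,k)$, in the entrywise $\ell_p$ norm. One can compute, deterministically and in polynomial time, matrices $C_\mu$ consisting of at most $k$ $\mu$-mode fibers of $\mathcal A$ and a core tensor $\mathcal G$ such that
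\[
 \|\mathcal A-C_1\times_1C_2\times_2C_3\times_3\mathcal G\|_p\le36(k+1)^{7/2}\,\tau.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:CS}, applied to $A^{(\mu)}$, gives $C_\mu$ of full column rank and a tensor $\mathcal A_\mu$ whose $\mu$-mode fibers lie in the range of $C_\mu$, with $\|\mathcal A-\mathcal A_\mu\|_p\le K\tau$. If $\rank A^{(\mu)}\le k$, we take a basis of fibers and $\mathcal A_\mu=\mathcal A$ instead.

Set $\mathcal T_1=\mathcal A_1$. For $\mu=2,3$, let $B$ be the $\mu$-mode matricization of $\mathcal T_{\mu-1}-\mathcal A_\mu$. Apply lines~\ref{line:u}--\ref{line:rows} of Algorithm~\ref{alg:cross} to $C_\mu$ and $B$, with arbitrary positive weights if $B=0$. By~\eqref{eq:rowstep}, the projector $Q:x\mapsto C_\mu C_\mu(I,:)^{-1}x(I)$ satisfies $\|QB\|_p\le3k\|B\|_p$. Set $\mathcal T_\mu=Q\times_\mu\mathcal T_{\mu-1}$. Since $Q\times_\mu\mathcal A_\mu=\mathcal A_\mu$, the errors $\varepsilon_\mu=\|\mathcal A-\mathcal T_\mu\|_p$ obey
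\[
 \varepsilon_1\le K\tau,\qquad\varepsilon_\mu\le K\tau+3k\,(\varepsilon_{\mu-1}+K\tau).
\]
Hence $\varepsilon_3\le(18k^2+6k+1)K\tau\le36(k+1)^{7/2}\tau$. A $\mu$-mode product does not enlarge the span of the fibers in the other modes, so $\mathcal T_3$ has the required form.
\end{proof}

\section{Conclusions}

Whether column subset selection and cross approximation admit a polynomial bound is a property of the norm that is decided at rank one. If it fails, no choice of $k$ indices gives a factor independent of the matrix size, for any $k$. If it holds, the norm factors on rank-one matrices up to constants. For cross approximation, this structure suffices to attain a polynomial bound deterministically and in polynomial time.

Several questions remain. For general norms, the factor $O(k^{7/2})$ of Algorithm~\ref{alg:cross} is larger than the factor $O(k^2)$ known to exist. For particular norms both can be pessimistic; in the Frobenius norm, the methods of~\cite{CK,Osinsky} have a smaller factor and are much faster. The $O(n^3)$ iterations of Algorithm~\ref{alg:CS} serve to establish tractability, and we make no claim about practical performance or roundoff error. Finally, our characterization concerns exactly $k$ columns and rows. We do not know whether the conclusion of Corollary~\ref{cor:lp} persists when a fixed number of additional columns is allowed.

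\end{document}
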